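# Sparse and Stable Rounding for Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty methods for Partial Optimal Transport (POT) produce sparse but infeasible plans, which must then be rounded. The standard rounding adds a rank-one matrix, which is stable but can create order $n^2$ nonzero entries. The northwest corner rule creates at most $2n$ entries, but can amplify a perturbation by a factor of order $n$. In this paper, we determine the optimal trade-off. Suppose that a fraction $\gamma$ of each marginal may be left untransported, and let $\Lambda=\min\{n,1/\gamma\}$. Among randomized rounding rules that create at most $Dn$ entries in expectation, where $3\le D\le n$, the best $\ell_1$ Lipschitz constant in expectation is
$$\Theta\Big(1+\log^+\frac{\log\Lambda}{\log D}\Big).$$
With linearly many new entries, it is therefore $\Theta(\log\log n)$ for balanced transport, and dimension-free for every fixed $\gamma>0$. Our rule runs in $\mathcal O(n^2)$ expected time and moves the plan by at most twice the constraint violation, which is optimal. The lower bound also applies to every POT solver, whatever its cost matrix or regularizer.

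## 1 Introduction

Optimal Transport (OT) matches two distributions of equal mass at least cost. Partial Optimal Transport (POT) moves only a prescribed mass $s$ and treats the marginals as capacities. Applications often ask for plans that are sparse and that change little when the data change. For quadratically regularized OT, these two properties are studied in [5, 13] and [8], respectively.

Recently, K. Nguyen et al. [1] proposed PNAG-POT, an accelerated penalty method for sparse regularized POT. Its last iterate may violate the marginal constraints by some amount $\delta$. Feasibility is restored by ROUND-POT [2], which extends the rounding of Altschuler, Weed and Rigollet [3] and moves the plan by at most $23\delta$. However, its final step adds the product coupling of two deficit vectors, and this can make a sparse iterate dense. The obvious repair is to use the northwest corner coupling instead. The output is then sparse, but changing one deficit can shift every added entry. This raises the question studied here: *how stable can a rounding rule be if it must preserve sparsity?*

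The closest results concern integral assignments. Berger et al. [4] assign $n$ workers to a varying set of $n$ tasks, as a function of that set alone, so that replacing one task changes $\mathcal O(\log n)$ assignments in expectation. They also give polylogarithmic deterministic bounds. Kuszmaul [10] proved a nearly logarithmic lower bound for such assignments. Lower bounds of this kind do not extend to fractional plans, since the product coupling has a bounded Lipschitz constant. To the best of our knowledge, neither a sublogarithmic upper bound nor a superconstant lower bound was known for fractional plans with $\mathcal O(n)$ entries.

Our construction takes the trimming step from [3], and the cutting of demands into cells and repeated hashing from [4]. A rapidly shrinking excess also underlies the doubly logarithmic load balancing scheme of Bender et al. [6]. Our lower bound starts from the short diagonals identity used by Enflo [7], and compares scales as in coarse differentiation [11]. Its new ingredient is a count of the nonzero entries needed by a rule that is almost affine over a range of scales.

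**Contributions:**

- We give a rounding rule for arbitrary real marginals with error at most $2\delta$, at most $Dn$ new entries in expectation, and Lipschitz constant $\mathcal O(1+\log^+(\log\Lambda/\log D))$ (Theorem 3.1). Already with $3n$ entries this is $\mathcal O(\log\log n)$, exponentially smaller than the bounds for integral assignments.
- We prove a matching lower bound for all $n$, $\gamma$ and $D$ (Theorem 4.1). If the marginals vary, it uses only feasibility of the output. For rules with error $2\delta$, it holds even with fixed marginals.
- We deduce that no cost matrix and regularizer give balanced transport plans with both $n^{1+o(1)}$ entries and a bounded Lipschitz constant in the marginals (Corollary 4.1).

## 2 Preliminaries

### 2.1 Partial Optimal Transport and Rounding Rules

For a vector or matrix, $\|\cdot\|$ denotes the entrywise $\ell_1$ norm and $|\cdot|_0$ the number of nonzero entries. We write $[n]=\{1,\dots,n\}$, $\mathbf 1_A$ for the indicator vector of $A$, and $\log^+x=\max\{0,\log_2x\}$. All implied constants are absolute.

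For $\mathbf r,\mathbf c\in\mathbb R^n_+$ and $s\ge0$, we use the sets of [1]:
$$\mathcal S=\{\mathbf X\in\mathbb R_+^{n\times n}:\|\mathbf X\|=s\},\qquad \mathcal U(\mathbf r,\mathbf c,s)=\{\mathbf X\in\mathcal S:\mathbf X\mathbf 1\le\mathbf r,\ \mathbf X^\top\mathbf 1\le\mathbf c\}.$$
The constraint violation of $\mathbf X\in\mathcal S$ is $\delta=\|(\mathbf X\mathbf 1-\mathbf r)_+\|+\|(\mathbf X^\top\mathbf 1-\mathbf c)_+\|$.

Throughout, $n\ge5$, $0\le\gamma\le1/2$ and $3\le D\le n$. With $1/0=\infty$, we set
$$\Lambda=\min\{n,1/\gamma\},\qquad \mathcal K=1+\log^+\frac{\log\Lambda}{\log D}.$$
An *input* is a tuple $I=(\mathbf X,\mathbf r,\mathbf c,s)$ with $\mathbf X\in\mathcal S$ and $s\le(1-\gamma)\min\{\|\mathbf r\|,\|\mathbf c\|\}$. The choice $\gamma=0$ admits every POT instance, including balanced ones. The experiments of [1] have $\gamma=0.1$.

**Definition 2.1 (Rounding rule).** A rounding rule $\Phi$ maps each input $I$ and each value of a random seed to a plan $\Phi(I)\in\mathcal U(\mathbf r,\mathbf c,s)$. The law of the seed does not depend on $I$.

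- The rule has *fill-in* $F$ if, for every input, the expected number of positions with $X_{ij}=0<\Phi(I)_{ij}$ is at most $F$.
- It is *$K$-stable* if any two inputs, run with the same seed, satisfy
$$\mathbb E\|\Phi(I)-\Phi(I')\|\le K\big(\|\mathbf X-\mathbf X'\|+\|\mathbf r-\mathbf r'\|+\|\mathbf c-\mathbf c'\|\big).$$
- It is *tight* if $\|\Phi(I)-\mathbf X\|\le2\delta$ always holds.

This notion of stability follows the Lipschitz continuity of randomized algorithms in [9]. For a deterministic rule it is the usual Lipschitz condition. The constant $2$ in tightness cannot be lowered: if only rows are violated, a mass $\delta$ must be removed and placed elsewhere.

### 2.2 Elementary Operations on Masses

For $\mathbf z\ge0$ and $m\ge0$, let $\operatorname{cap}(\mathbf z,m)=\min\{1,m/\|\mathbf z\|\}\,\mathbf z$. For $\mathbf u,\mathbf v\ge0$ of equal mass, let $\mathbf u\otimes\mathbf v=\mathbf u\mathbf v^\top/\|\mathbf u\|$. Both are zero on zero vectors. For $m\le\|\mathbf z\|$, let $\operatorname{rest}(\mathbf z,m)$ be what remains after removing the first $m$ units of mass from $\mathbf z$, in a fixed order of the coordinates.

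**Lemma 2.1.** *The following bounds hold:*

(a) $\|\operatorname{cap}(\mathbf z,m)-\operatorname{cap}(\mathbf z',m')\|\le2\|\mathbf z-\mathbf z'\|+|m-m'|$;

(b) $\|\mathbf u\otimes\mathbf v-\mathbf u'\otimes\mathbf v'\|\le2\|\mathbf u-\mathbf u'\|+2\|\mathbf v-\mathbf v'\|$;

(c) $\|\operatorname{rest}(\mathbf z,m)-\operatorname{rest}(\mathbf z',m')\|\le\|\mathbf z-\mathbf z'\|+|m-m'|$.

*Proof.* Write $\bar{\mathbf z}=\mathbf z/\|\mathbf z\|$. For nonzero vectors, the triangle inequality gives
$$\|\bar{\mathbf z}-\bar{\mathbf z}'\|\le 2\|\mathbf z-\mathbf z'\|/\|\mathbf z\|.\tag{1}$$

(a) Changing $m$ alone changes the result by at most $|m-m'|$. For fixed $m$, the bound is trivial if both norms are at most $m$, and follows from (1) if both are at least $m$. Otherwise, split the segment from $\mathbf z$ to $\mathbf z'$ at a point of norm $m$.

(b) The case of a zero mass is immediate. Otherwise, write the difference as $(\mathbf u-\mathbf u')\bar{\mathbf v}'^\top+\mathbf u(\bar{\mathbf v}-\bar{\mathbf v}')^\top$ and use (1).

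(c) Process the coordinates in order. Each step replaces the pair $(z_i,m)$ by $((z_i-m)_+,(m-z_i)_+)$, and this map is nonexpansive in $\ell_1$. ∎

## 3 Hashing Method for Sparse Rounding

The main task is to couple two probability vectors $\mathbf a,\mathbf b\in\mathbb R_+^n$. We first cut them into *cells* of mass at most $h=4/n$:
$$u_{(i,k)}=\min\{h,(a_i-(k-1)h)_+\},\qquad v_{(j,k)}=\min\{h,(b_j-(k-1)h)_+\},\qquad k\in[n].\tag{2}$$
The cells of row $i$ are nondecreasing in $a_i$ and sum to $a_i$, and likewise for columns. Hence (2) preserves $\ell_1$ distances. Moreover, $|\mathbf u|_0,|\mathbf v|_0\le n+1/h=5n/4$. A plan between cells gives an $n\times n$ plan by summation, which increases neither distances nor the number of nonzero entries.

### 3.1 One Matching Round

Let $0<\epsilon\le1/2$ and let $G\ge1$ be an integer. We call $(\mathbf u,\mathbf v)$ *admissible* if all entries lie in $[0,h]$ and $\|\mathbf u\|=\|\mathbf v\|=M\ge Gh/\epsilon^4$. Admissible pairs form a convex set.

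> **Algorithm 1: MATCH$(\mathbf u,\mathbf v;\epsilon,G)$**
>
> 1. Give every cell a uniform bucket in $[G]$ and a uniform priority in $[0,1]$, all independently. Let $\mathbf u_g,\mathbf v_g$ be the parts in bucket $g$, ordered by increasing priority.
> 2. Set $\kappa=(1-\epsilon)M/G$ and $m_g=\min\{\|\mathbf u_g\|,\|\mathbf v_g\|,\kappa\}$.
> 3. Set $\mathbf u_g^+=\operatorname{rest}(\mathbf u_g,m_g)$ and $\mathbf v_g^+=\operatorname{rest}(\mathbf v_g,m_g)$.
>
> **Output:** $\mathbf Y=\sum_g(\mathbf u_g-\mathbf u_g^+)\otimes(\mathbf v_g-\mathbf v_g^+)$ and the residual $(\mathbf u^+,\mathbf v^+)$, of mass $M^+=M-\sum_gm_g$.

The threshold $\kappa$ keeps enough mass in the residual for the next round to be admissible. We call bucket $g$ *short* if $\min\{\|\mathbf u_g\|,\|\mathbf v_g\|\}\le\kappa$.

**Lemma 3.1.** *For an admissible pair:*

(a) *a fixed bucket is short with probability at most $2\epsilon^2$, and so is the bucket of a fixed cell;*

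(b) $\mathbb E|\mathbf Y|_0\le|\mathbf u|_0|\mathbf v|_0/G$ *and* $\mathbb E\big[|\mathbf u^+|_0|\mathbf v^+|_0\big]\le16\epsilon^2|\mathbf u|_0|\mathbf v|_0$;

(c) $M^+\ge\epsilon M$ *always, and* $\mathbb P(M^+>3\epsilon M)\le\exp(-\epsilon^2M/h)$.

*Proof.* Let $\bar M=M/G$, so that $h\le\epsilon^4\bar M$.

(a) Each of $\|\mathbf u_g\|$ and $\|\mathbf v_g\|$ has mean $\bar M$ and variance at most $h\bar M\le\epsilon^4\bar M^2$. By Chebyshev's inequality, each is at most $\kappa$ with probability at most $\epsilon^2$. Placing a fixed cell in bucket $g$ can only increase these masses.

(b) A row cell and a column cell share a bucket with probability $1/G$, which gives the first bound.

For the second, say that a cell *survives* if its residual is positive. Condition on a cell having a given priority at most $1-3\epsilon$. The mass preceding it on its side of its bucket has mean at most $(1-3\epsilon)\bar M$ and variance at most $\epsilon^4\bar M^2$. This mass therefore exceeds $(1-2\epsilon)\bar M$ with probability at most $\epsilon^2$. If it does not, and the bucket is not short, then the cell is removed entirely because $h\le\epsilon\bar M$.

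Thus a cell has priority at most $1-3\epsilon$ and survives with probability at most $3\epsilon^2$. A given row cell and column cell both survive with probability at most $(3\epsilon)^2+6\epsilon^2\le16\epsilon^2$.

(c) The first claim follows from $m_g\le\kappa$. By (a), $\mathbb EM^+\le\epsilon M+2\epsilon^2G\kappa\le2\epsilon M$. Moving one cell to another bucket changes $M^+$ by at most the mass of that cell. The squares of these masses sum to at most $2hM$, so McDiarmid's inequality (Appendix A) gives the tail bound. ∎

Losing a constant factor in stability in every round would be too expensive. The next lemma shows that a round is almost nonexpansive, provided that the difference of the total masses is tracked separately. For two admissible pairs run with the same seed, let
$$d=\|\mathbf u-\mathbf u'\|+\|\mathbf v-\mathbf v'\|,\qquad e=|M-M'|\le d/2.$$
Let $d^+,e^+$ be the same quantities for the residuals, and let $d_g$ be the contribution of bucket $g$ to $d$.

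**Lemma 3.2.** *We always have $d^+\le4d$ and $\|\mathbf Y-\mathbf Y'\|\le2(d+d^+)$. Moreover,*
$$\mathbb E[d^++4e^+]\le(1+18\epsilon^2)(d+4e).$$

*Proof.* The bound on $\mathbf Y$ follows from Lemma 2.1(b). Lemma 2.1(c) gives
$$d^+\le d+2\sum_g|m_g-m_g'|.\tag{3}$$
Since $|m_g-m_g'|\le d_g+e/G$, we obtain $d^+\le3d+2e\le4d$.

Now interpolate linearly between the two pairs. Along the segment, $m_g$ is a minimum of three affine functions. At almost every time, $\dot m_g=\dot\kappa$ if bucket $g$ is not short, and $|\dot m_g-\dot\kappa|\le d_g+e/G$ otherwise. Every pair on the segment is admissible. Applying Lemma 3.1(a) at each time and integrating gives
$$\mathbb E\sum_g|(m_g-m_g')-(\kappa-\kappa')|\le2\epsilon^2(d+e)\le3\epsilon^2d.$$
Together with (3), this yields $\mathbb Ed^+\le d+2e+6\epsilon^2d$. Since $M^+=\epsilon M-\sum_g(m_g-\kappa)$, it also yields $\mathbb Ee^+\le\epsilon e+3\epsilon^2d$. The claim follows from $2+4\epsilon\le4$. ∎

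For small $D$ we need the *northwest variant* of MATCH. In each bucket, lay out the row cells as consecutive intervals starting at $0$, in order of priority, and do the same for the column cells. Define $Y_{xy}$ as the length of the intersection of the intervals of $x$ and $y$ with $[0,\kappa]$. The residual is the same as before.

**Lemma 3.3.** *For admissible pairs given by (2), the northwest variant satisfies $|\mathbf Y|_0\le5n/2$ and $\mathbb E\|\mathbf Y-\mathbf Y'\|\le2(1+5n/G)d$.*

*Proof.* A bucket has no more intersections of positive length than it has positive cells, which proves the first bound.

Both pairs have mass $1$, so $\kappa=\kappa'$. Let $N_g$ count the cells of bucket $g$ that are positive in at least one of the pairs. There are at most $5n$ such cells in total. The right endpoint of each moves by at most $d_g$. A point of $[0,\kappa]$ changes its row or column cell only if one of these endpoints passes it. Hence $\|\mathbf Y-\mathbf Y'\|\le2\sum_gN_gd_g$. Finally, for the bucket of any fixed cell, $\mathbb EN_g\le1+5n/G$. ∎

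### 3.2 Sparse Completion

As the residual becomes sparser, larger buckets become affordable, so its mass can decrease doubly exponentially. Set
$$\theta=\min\{2^{-80},(14/D)^{1/4}\},\qquad \mu_0=1,\qquad \epsilon_0=\theta,$$
$$\mu_{\ell+1}=\epsilon_\ell\mu_\ell\ \ (\ell\ge0),\qquad \epsilon_\ell=\mu_\ell^{1/8}\ \ (\ell\ge1),\qquad G_\ell=\lfloor\epsilon_\ell^4\mu_\ell/h\rfloor.$$
Then $\mu_\ell=\theta^{(9/8)^{\ell-1}}$ for $\ell\ge1$, every $\epsilon_\ell$ is at most $2^{-10}$, and $\sum_\ell\epsilon_\ell^2=\mathcal O(1)$.

Let $L$ be the first $\ell\ge1$ with $G_\ell=0$. Let $\ell_*$ be the first $\ell\in[L]$ with $\mu_\ell\le\gamma^2$, or $L+1$ if there is none.

> **Algorithm 2: COMPLETE$(\mathbf a,\mathbf b)$**
>
> 1. If $G_0=0$, return $1-\gamma$ times the northwest corner coupling of $\mathbf a$ and $\mathbf b$.
> 2. Form $(\mathbf u^0,\mathbf v^0)$ by (2).
> 3. For $\ell=0,\dots,L-1$, run MATCH$(\mathbf u^\ell,\mathbf v^\ell;\epsilon_\ell,G_\ell)$ with fresh randomness to obtain $\mathbf Y^\ell$ and $(\mathbf u^{\ell+1},\mathbf v^{\ell+1})$. If $\theta=2^{-80}$, use the northwest variant in round $0$.
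> 4. Set $\mathbf Y^L=\mathbf u^L\otimes\mathbf v^L$, $\ \mathbf H=\sum_{\ell<\ell_*}\mathbf Y^\ell$ and $\mathbf T=\sum_{\ell=\ell_*}^L\mathbf Y^\ell$.
>
> **Output:** $\operatorname{cap}(\mathbf H,1-\gamma)+\mathbf T-\operatorname{cap}(\mathbf T,\gamma)$, summed over cells.

**Lemma 3.4.** *The output $\mathbf Y$ of Algorithm 2 always lies in $\mathcal U(\mathbf a,\mathbf b,1-\gamma)$. It satisfies $\mathbb E|\mathbf Y|_0\le Dn$ and*
$$\mathbb E\|\mathbf Y-\mathbf Y'\|\le\mathcal O(\mathcal K)\big(\|\mathbf a-\mathbf a'\|+\|\mathbf b-\mathbf b'\|\big).$$

*Proof.* Since $D\le n$, the case $G_0=0$ forces $\theta=2^{-80}$ and $n=\mathcal O(1)$. The interval argument of Lemma 3.3 then gives at most $2n$ entries and Lipschitz constant at most $4n=\mathcal O(1)$. We now assume $G_0\ge1$.

*Feasibility.* By Lemma 3.1(c), the residual masses always satisfy $M_\ell\ge\mu_\ell$. Thus every round receives an admissible pair. The matrix $\mathbf H+\mathbf T$ has marginals $\mathbf u^0,\mathbf v^0$, and $\|\mathbf T\|=M_{\ell_*}$, where $M_{L+1}=0$. Before summation, the output lies between $0$ and $\mathbf H+\mathbf T$. Its mass is
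$$\min\{1-M_{\ell_*},1-\gamma\}+(M_{\ell_*}-\gamma)_+=1-\gamma.$$

*Sparsity.* Iterating Lemma 3.1(b) gives $\mathbb E[|\mathbf u^\ell|_0|\mathbf v^\ell|_0]\le(5n/4)^216^\ell\mu_\ell^2$. Also $\max\{G_\ell,1\}\ge\epsilon_\ell^4\mu_\ell n/8$. Therefore
$$\mathbb E|\mathbf Y^\ell|_0\le13n\,16^\ell\sqrt{\mu_\ell}\qquad(1\le\ell\le L).$$
The first of these bounds is at most $208\cdot2^{-40}n$, and consecutive bounds have ratio $16\sqrt{\epsilon_\ell}\le1/2$. Their sum is less than $n/2$. Round $0$ contributes at most $5n/2$ in the northwest case, and at most $13n\theta^{-4}=13Dn/14$ otherwise. In the latter case $D>7$, so the total is at most $Dn$ in both cases.

*Number of rounds.* For $1\le\ell<L$, the condition $G_\ell\ge1$ gives $\mu_\ell\ge n^{-2/3}$. Hence $L=\mathcal O(\log\log n)$. For $1\le\ell\le\ell_*-2$ we also have $\mu_\ell>\gamma^2$, so $\mu_\ell\ge\Lambda^{-2}$. Since $\theta^{-4}\ge\sqrt D$, this implies $(9/8)^{\ell-1}\le16\log\Lambda/\log D$. Thus $\ell_*=\mathcal O(\mathcal K)$.

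*Stability.* Let $d_\ell$ be the distance between the two residuals entering round $\ell$. The initial masses are equal, so Lemma 3.2 gives
$$\mathbb Ed_\ell\le d_0\prod_k(1+18\epsilon_k^2)=\mathcal O(d_0).$$
Consequently, $\mathbb E\|\mathbf Y^\ell-\mathbf Y'^\ell\|=\mathcal O(d_0)$ for each $\ell$. Here we use Lemma 2.1(b) for $\ell=L$, and Lemma 3.3 with $n/G_0=\mathcal O(1)$ for the northwest round. By Lemma 2.1(a), the term $\operatorname{cap}(\mathbf H,1-\gamma)$ changes by $\mathcal O(\ell_*d_0)=\mathcal O(\mathcal Kd_0)$ in expectation.

It remains to treat $\mathbf T-\operatorname{cap}(\mathbf T,\gamma)$ when $\ell_*\le L$. For $\ell<L$, the condition $G_\ell\ge1$ implies $\epsilon_\ell^2\mu_\ell n\ge n^{1/6}$. By Lemma 3.1(c), outside an event of probability at most $2L\exp(-n^{1/6}/4)$, both runs satisfy
$$M_{\ell_*}\le\prod_{\ell<\ell_*}3\epsilon_\ell\le\sqrt{\mu_{\ell_*}}\le\gamma.$$
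The term then vanishes in both runs. On the exceptional event, the deterministic bounds of Lemma 3.2 show that it changes by $\mathcal O(4^Ld_0)$. Since $L=\mathcal O(\log\log n)$, its expected change is $\mathcal O(d_0)$. ∎

### 3.3 The Rounding Algorithm

> **Algorithm 3: SPARSE-ROUND-POT$(\mathbf X,\mathbf r,\mathbf c,s)$**
>
> 1. Apply $\operatorname{cap}(\cdot,r_i)$ to each row $i$, and then $\operatorname{cap}(\cdot,c_j)$ to each column $j$. Call the result $\tilde{\mathbf X}$.
> 2. Set $\mathbf p=\mathbf r-\tilde{\mathbf X}\mathbf 1$, $\ \mathbf q=\mathbf c-\tilde{\mathbf X}^\top\mathbf 1$ and $\rho=s-\|\tilde{\mathbf X}\|$. If $\rho=0$, return $\tilde{\mathbf X}$.
>
> **Output:** $\bar{\mathbf X}=\tilde{\mathbf X}+\dfrac{\rho}{1-\gamma}\,\mathrm{COMPLETE}\Big(\dfrac{\mathbf p}{\|\mathbf p\|},\dfrac{\mathbf q}{\|\mathbf q\|}\Big)$.

**Theorem 3.1.** *Algorithm 3 is a tight, $\mathcal O(\mathcal K)$-stable rounding rule with fill-in $Dn$. It uses $\mathcal O(n^2)$ arithmetic operations in expectation.*

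*Proof.* Let $\lambda=\rho/(1-\gamma)$. Since $0\le\rho\le s$,
$$(1-\gamma)\|\mathbf p\|=(1-\gamma)\|\mathbf r\|-(1-\gamma)(s-\rho)\ge\rho.$$
Thus $\lambda\le\|\mathbf p\|$, and likewise $\lambda\le\|\mathbf q\|$. By Lemma 3.4, the added matrix $\lambda\mathbf Y$ has mass $\rho$, marginals at most $\mathbf p,\mathbf q$, and at most $Dn$ entries in expectation. This proves feasibility and the fill-in bound. Step 1 removes a mass $\rho\le\delta$, so $\|\bar{\mathbf X}-\mathbf X\|\le2\delta$.

By Lemma 2.1(a), the quantities $\tilde{\mathbf X},\mathbf p,\mathbf q,\rho$ are $\mathcal O(1)$-Lipschitz in the input. If $\rho,\rho'>0$, then Lemma 3.4 and (1) give
$$\mathbb E\|\lambda\mathbf Y-\lambda'\mathbf Y'\|\le|\rho-\rho'|+\lambda\,\mathbb E\|\mathbf Y-\mathbf Y'\|\le|\rho-\rho'|+\mathcal O(\mathcal K)\big(\|\mathbf p-\mathbf p'\|+\|\mathbf q-\mathbf q'\|\big).$$
If $\rho\rho'=0$, the left side equals $|\rho-\rho'|$. This proves stability.

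Trimming costs $\mathcal O(n^2)$. Each of the $\mathcal O(\log\log n)$ rounds reads the random labels of $\mathcal O(n)$ positive cells and sorts them. In total, $\mathcal O(Dn)$ entries are written in expectation. ∎

The analysis of PNAG-POT in [1, Sect. 4] uses its rounding step only through feasibility and the bound $23\delta$. Algorithm 3 can therefore replace that step. With $D=3$, the final plan has, in expectation, at most $3n$ more entries than the last iterate.

## 4 Lower Bound for Sparse Rounding

We now show that the order $\mathcal K$ cannot be improved. Let $\nu=\lfloor(n-1)/2\rfloor$. In Sections 4.1 and 4.2 we consider jointly distributed random matrices $\mathbf Z(S)\in\mathbb R_+^{2\nu\times\nu}$, indexed by the $\nu$-element sets $S\subset[2\nu]$, with the following properties:

- **(Z1)** All row and column sums are at most $1$, and $\|\mathbf Z(S)\mathbf 1-\mathbf 1_S\|+\|\mathbf Z(S)^\top\mathbf 1-\mathbf 1\|\le6\gamma\nu$.
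- **(Z2)** $\mathbb E|\mathbf Z(S)|_0\le Dn$.
- **(Z3)** $\mathbb E\|\mathbf Z(S)-\mathbf Z(S')\|\le2K$ whenever $|S\setminus S'|=1$.

Section 4.3 extracts such a family from a rounding rule. From now on, expectations also cover the random sets, which are chosen independently of $\mathbf Z$.

### 4.1 Second Differences

For $t\in[\nu]$, let $(S,S')$ be a uniform pair with $|S\setminus S'|=t$. Define the average change per exchanged row,
$$\psi(t)=\frac1t\,\mathbb E\|\mathbf Z(S)-\mathbf Z(S')\|.$$
By (Z3) and the triangle inequality, $0\le\psi(t)\le2K$.

Let $x\wedge y$ denote the median of $0,x,y$, applied entrywise to matrices. It is symmetric and $1$-Lipschitz in each argument, and it lies between $0$ and $x$. We need three scalar inequalities, which are proved in Appendix B.

**Lemma 4.1.** (a) *For real $a,b,c,d$,*
$$|a-b-c+d|\le|a-b|+|a-c|+|b-d|+|c-d|-|a-d|-|b-c|.$$

(b) *Let $N\ge4$ be even, and let $\boldsymbol\sigma$ be uniform among vectors in $\{\pm1\}^N$ with sum zero. For $\mathbf x\in\mathbb R^N$,*
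$$\|\mathbf x\|-\|\mathbf x\|_\infty\le3\big(\|\mathbf x\|-\mathbb E|\langle\boldsymbol\sigma,\mathbf x\rangle|\big).$$

(c) *For real $a,b,c,d$,*
$$|a-a\wedge b-a\wedge c|\le|a+d-b-c|+\min\{|a|,|d|\}+2\min\{|b|,|c|\}.$$

An *exchange* of size $t$ replaces $t$ elements of $S$ by $t$ elements outside $S$. Two exchanges are *disjoint* if they involve no common element.

**Lemma 4.2.** *Let $2t\le\nu$. Choose $S$ and two disjoint exchanges of size $t$ uniformly. Let $\mathbf J$, $\mathbf J'$ and $\mathbf J''$ be the changes in $\mathbf Z(S)$ caused by the first, by the second, and by both. Then each of*
$$\mathbb E\|\mathbf J''-\mathbf J-\mathbf J'\|\qquad\text{and}\qquad\mathbb E\big\|\min\{|\mathbf J|,|\mathbf J'|\}\big\|$$
*is at most $4t(\psi(t)-\psi(2t))$. In particular, $\psi(2t)\le\psi(t)$.*

*Proof.* The four sets form a square. By permutation invariance, its sides are uniform pairs at distance $t$, and its diagonals are uniform pairs at distance $2t$. Summing Lemma 4.1(a) over the entries gives the first bound.

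Write $\beta=4t(\psi(t)-\psi(2t))$. We have $\mathbb E\|\mathbf J-\mathbf J'\|=2t\psi(2t)$, and the first bound gives $\mathbb E\|\mathbf J+\mathbf J'\|\ge2t\psi(2t)-\beta$. The second bound now follows from
$$2\min\{|x|,|y|\}=2|x|+2|y|-|x+y|-|x-y|.\qquad∎$$

### 4.2 Sparsity Forces a Loss Across Scales

The next lemma is the core of the argument. If $\psi(t)$ and $\psi(Nt)$ are close, then $N$ disjoint exchanges act almost additively and on almost disjoint entries. We show that they must all route their mass through a common set of nodes. Capacities force this set to contain about $Nt$ nodes. Each exchange needs its own entry at each of these nodes, which gives about $N^2t$ entries.

**Lemma 4.3.** *Let $N\ge4$ be a power of two with $(N+1)t\le\nu$, and let $\Delta=\psi(t)-\psi(Nt)$. Then*
$$1\le160\Delta+\frac{12\gamma\nu}{t}+\frac3N+\frac{12Dn}{N^2t}.$$

*Proof.* Choose uniformly a set $S$, disjoint $t$-sets $A_1,\dots,A_N$ outside $S$, and disjoint $t$-sets $B_0,\dots,B_N$ inside $S$. For $R\subset[N]$, let $S_R$ be obtained by replacing $B_k$ with $A_k$ for all $k\in R$. Define
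$$\mathbf J_{kl}=\mathbf Z\big((S\setminus B_l)\cup A_k\big)-\mathbf Z(S),\qquad\mathbf W=\mathbf Z(S_{[N]})-\mathbf Z(S).$$
By Lemma 4.2, $\psi(t)\ge\psi(2t)\ge\psi(4t)\ge\dots\ge\psi(Nt)$.

*Step 1: Additivity.* Let $|R|=2^j$, and merge the exchanges in $R$ along a complete binary tree. At level $i$ there are $|R|/2^{i+1}$ merges of two exchanges of size $2^it$. Lemma 4.2 gives
$$\mathbb E\Big\|\mathbf Z(S_R)-\mathbf Z(S)-\sum_{k\in R}\mathbf J_{kk}\Big\|\le\sum_{i=0}^{j-1}2|R|t\big(\psi(2^it)-\psi(2^{i+1}t)\big)\le2|R|t\Delta.\tag{4}$$

*Step 2: Disjointness.* Fix a sign vector $\boldsymbol\sigma$ with sum zero, and let $R=\{k:\sigma_k=1\}$. The sets $S_R$ and $S_{[N]\setminus R}$ form a uniform pair at distance $Nt$. Applying (4) to both gives
$$\mathbb E\Big\|\sum_k\sigma_k\mathbf J_{kk}\Big\|\ge Nt\psi(Nt)-2Nt\Delta=\sum_k\mathbb E\|\mathbf J_{kk}\|-3Nt\Delta.$$
We average over $\boldsymbol\sigma$ and apply Lemma 4.1(b) at each entry. The overlap
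$$\omega=\Big\|\sum_k|\mathbf J_{kk}|-\max_k|\mathbf J_{kk}|\Big\|$$
then satisfies $\mathbb E\omega\le9Nt\Delta$.

Assign each entry to the first $k$ that maximizes $|\mathbf J_{kk}|$ there. Let $\mathbf W_k$ equal $\mathbf W$ on the entries assigned to $k$, and zero elsewhere. The triangle inequality at each entry, together with (4), yields
$$\sum_k\mathbb E\|\mathbf J_{kk}-\mathbf W_k\|\le\mathbb E\Big\|\mathbf W-\sum_k\mathbf J_{kk}\Big\|+2\,\mathbb E\omega\le20Nt\Delta.\tag{5}$$

*Step 3: Separating insertion from deletion.* Set $\mathbf Q_k=\mathbf J_{k0}-\mathbf J_{k0}\wedge\mathbf J_{kk}$. We show that this matrix barely depends on $k$. For distinct $k,l\in[N]$, apply Lemma 4.1(c) entrywise with
$$(a,b,c,d)=(\mathbf J_{k0},\mathbf J_{kk},\mathbf J_{l0},\mathbf J_{lk}).$$
The exchanges defining $a$ and $d$ are disjoint, as are those defining $b$ and $c$. Both pairs lead to the same final set. By Lemma 4.2, the three terms on the right have expected sums at most $8t\Delta$, $4t\Delta$ and $8t\Delta$. Hence
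$$\mathbb E\|\mathbf Q_k-\mathbf J_{k0}\wedge\mathbf J_{l0}\|\le20t\Delta.$$
The subtracted matrix is symmetric in $k$ and $l$, so
$$\mathbb E\|\mathbf Q_k-\mathbf Q_l\|\le40t\Delta.\tag{6}$$

*Step 4: A common destination.* For a matrix $\mathbf P$, let $\partial\mathbf P=(\mathbf P\mathbf 1,-\mathbf P^\top\mathbf 1)$. The coordinates of this vector sum to zero, and $\|\partial\mathbf P\|\le2\|\mathbf P\|$. Define
$$\mathbf P_k=\mathbf J_{k0}\wedge\mathbf W_k,\qquad\mathbf g_k=(\mathbf 1_{A_k},\mathbf 0)-\partial\mathbf P_k,\qquad\bar{\mathbf g}=\frac1N\sum_k\mathbf g_k.$$
The matrix $\mathbf J_{k0}-\mathbf J_{l0}$ is a difference of two members of the family. By (Z1), its image under $\partial$ is within $12\gamma\nu$ of $(\mathbf 1_{A_k}-\mathbf 1_{A_l},\mathbf 0)$. Also $\|\mathbf J_{k0}-\mathbf P_k-\mathbf Q_k\|\le\|\mathbf J_{kk}-\mathbf W_k\|$. Therefore
$$\|\mathbf g_k-\mathbf g_l\|\le12\gamma\nu+2\big(\|\mathbf Q_k-\mathbf Q_l\|+\|\mathbf J_{kk}-\mathbf W_k\|+\|\mathbf J_{ll}-\mathbf W_l\|\big).$$
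Averaging over $k,l$ and using (5) and (6), we obtain
$$\frac1N\sum_k\mathbb E\|\mathbf g_k-\bar{\mathbf g}\|\le12\gamma\nu+160t\Delta.\tag{7}$$

*Step 5: Counting entries.* The matrices $\mathbf P_k$ have disjoint supports, and $\sum_k|\mathbf P_k|\le|\mathbf W|$. By (Z1), the row and column sums of $|\mathbf W|$ are at most $2$. Since the sets $A_k$ are disjoint, it follows that
$$\|\bar{\mathbf g}\|_\infty\le\frac3N,\qquad\sum_k\mathbb E|\mathbf g_k|_0\le Nt+2\,\mathbb E|\mathbf W|_0\le Nt+4Dn.$$
The coordinates of $\mathbf g_k$ sum to $t$. Summing over its support gives
$$t\le\|\mathbf g_k\|\le\|\mathbf g_k-\bar{\mathbf g}\|+\frac3N|\mathbf g_k|_0.$$
We average over $k$, take expectations, apply (7), and divide by $t$. ∎

**Lemma 4.4.** *Every family satisfying (Z1)–(Z3) has*
$$K\ge\frac1{1280}\Big(\log_2\frac{\log\Lambda}{\log D}-4\Big).\tag{8}$$

*Proof.* Let $t_0$ be the largest power of two not exceeding $\nu/2$. Since $\nu\ge n/3$, we have $t_0>n/12$. Let $x$ be the smallest power of two with $xt_0\ge48Dn$. Then $16\le x\le1152D\le D^8$.

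Put $j=\lfloor\log_2(\log\Lambda/\log D)\rfloor-3$. We may assume $j\ge1$, as otherwise (8) is trivial. For $1\le i\le j$, set
$$t_i=xt_0/x^{2^i},\qquad N_i=x^{2^{i-1}}.$$
Since $x^{2^i}\le\Lambda$, we have $t_i\ge48Dn/\Lambda\ge\max\{1,48\gamma\nu\}$. In particular, $t_i$ is an integer. Moreover,
$$N_it_i=t_{i-1},\qquad(N_i+1)t_i\le2t_0\le\nu,\qquad N_i^2t_i=xt_0\ge48Dn.$$
Apply Lemma 4.3 with $(t,N)=(t_i,N_i)$. Each of its last three terms is at most $1/4$, so $\psi(t_i)-\psi(t_{i-1})\ge1/640$. Summing over $i$ gives $2K\ge\psi(t_j)\ge j/640$, which implies (8). ∎

### 4.3 Optimality of the Rounding Algorithm

**Theorem 4.1.** *Let $\Phi$ be a rounding rule with fill-in $Dn$. Then (8) holds under either of the following assumptions:*

(i) *$\Phi$ is $K$-stable;*

(ii) *$\Phi$ is tight, and satisfies the $K$-stability inequality for inputs with the same $(\mathbf r,\mathbf c,s)$.*

*Consequently, the optimal stability constant of a tight rounding rule with fill-in $Dn$ is $\Theta(\mathcal K)$. This holds both for joint stability and for stability in $\mathbf X$ alone.*

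*Proof.* In both cases we specify an input for each $S$, and let $\mathbf Z(S)$ be the block $[2\nu]\times[\nu]$ of the output. The input plan vanishes on this block, so (Z2) holds. Inputs with $|S\setminus S'|=1$ are at distance at most $2$, so (Z3) holds. By Lemma 4.4, it remains to check (Z1). Let $\mathbf e_n$ be the last coordinate vector, and note that $n>2\nu$.

For (i), take
$$\mathbf r=\mathbf 1_S,\qquad\mathbf c=\mathbf 1_{[\nu]},\qquad s=(1-\gamma)\nu,\qquad\mathbf X=s\,\mathbf e_n\mathbf e_n^\top.$$
The output is supported on the block, and feasibility gives (Z1) with error $2\gamma\nu$.

For (ii), fix $\mathbf r=\mathbf 1_{[2\nu]}$, $\mathbf c=\mathbf 1_{[\nu]}+\nu\mathbf e_n$ and $s=2(1-\gamma)\nu$. Take
$$\mathbf X(S)=(1-\gamma)\big(\mathbf 1_{[2\nu]\setminus S}\,\mathbf e_n^\top+\mathbf e_n\mathbf 1_{[\nu]}^\top\big).$$
Only row $n$ is violated, and its whole mass $\delta=(1-\gamma)\nu$ must be removed. Since the total mass is preserved and the rule is tight, no other entry can decrease.

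Thus the rows of $\mathbf Z(S)$ outside $S$ carry a total mass of at most $\gamma\nu$. Column $n$ of the output carries at most $\nu$, so $\|\mathbf Z(S)\|\ge\nu-2\gamma\nu$. The columns of the block therefore miss at most $2\gamma\nu$, and the rows in $S$ miss at most $3\gamma\nu$. These three errors sum to at most $6\gamma\nu$, which proves (Z1).

Finally, a tight rule fixes every feasible plan, so $K\ge1$. Together with (8), this gives $K=\Omega(\mathcal K)$. Theorem 3.1 gives the matching upper bound. ∎

For $\gamma>0$, part (i) remains valid for rules defined only on strictly positive marginals, where the Slater condition of [1] holds. Indeed, add a small $\tau>0$ to every coordinate of $\mathbf r$ and $\mathbf c$, and divide the block by $1+\tau$. The error in (Z1) becomes $2\gamma\nu+\mathcal O(\tau n)$, which is at most $6\gamma\nu$ for small $\tau$.

Part (i) does not require the output to be close to $\mathbf X$. It therefore applies to a rule that ignores $\mathbf X$ and solves a transport problem from scratch.

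**Corollary 4.1.** *Consider any deterministic or randomized solver that returns a plan in $\mathcal U(\mathbf r,\mathbf c,s)$ whenever $s\le(1-\gamma)\min\{\|\mathbf r\|,\|\mathbf c\|\}$. Suppose that it is $K$-stable in the marginals and that its plans have at most $Dn$ nonzero entries in expectation. Then*
$$D\ge\Lambda^{\,2^{-1280K-4}}.$$
*In particular, for $\gamma=0$, a bounded $K$ requires $n^{1+\Omega(1)}$ nonzero entries on some balanced instance. This applies to exact regularized POT solutions for every cost matrix and every regularizer.*

*Proof.* Apply Theorem 4.1(i) and rearrange (8). For $\gamma=0$, the instances used in that proof are balanced. ∎

## 5 Conclusions

We have determined, up to absolute constants, how much stability must be given up when a POT plan is rounded sparsely. With linear fill-in, the optimal Lipschitz constant grows as $\log\log\min\{n,1/\gamma\}$. Leaving a fixed fraction of the mass untransported thus removes a dependence on the dimension that no balanced solver can avoid.

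Our constants are large and have not been optimized, and we make no claim about practical performance. Two questions remain open. First, the lower bound covers deterministic rules, but our matching construction is randomized. Second, with fixed marginals the lower bound uses the optimal error $2\delta$, and we do not know whether a larger error allows better stability in that setting.

## Appendix A: The Bounded Differences Inequality [12]

**Theorem A.1 (McDiarmid).** *Let $f$ be a function of finitely many independent random variables. Suppose that changing the $i$-th variable changes $f$ by at most $w_i$. Then, for $y>0$,*
$$\mathbb P(f-\mathbb Ef\ge y)\le\exp\Big(-2y^2\Big/\sum_iw_i^2\Big).$$

Lemma 3.1(c) uses this with $f=M^+$ and $y=\epsilon M$.

## Appendix B: Proof of Lemma 4.1

(a) Expanding the squares gives the short diagonals identity
$$(a-b)^2+(a-c)^2+(b-d)^2+(c-d)^2-(a-d)^2-(b-c)^2=(a-b-c+d)^2.$$
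For $a,b,c,d\in\{0,1\}$, each square on the left equals the corresponding absolute value. The right side is at least $|a-b-c+d|$, because this number is an integer. For real arguments, apply the binary case to the indicators of $a>y,\dots,d>y$, and integrate over $y\in\mathbb R$.

(b) For $k\ne l$, we have $|\mathbb E\sigma_k\sigma_l|=1/(N-1)\le1/3$. Hence
$$\mathbb E\langle\boldsymbol\sigma,\mathbf x\rangle^2\le\tfrac13\|\mathbf x\|^2+\tfrac23\sum_kx_k^2\le\|\mathbf x\|\big(\tfrac13\|\mathbf x\|+\tfrac23\|\mathbf x\|_\infty\big).$$
By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, $\mathbb E|\langle\boldsymbol\sigma,\mathbf x\rangle|\le\frac23\|\mathbf x\|+\frac13\|\mathbf x\|_\infty$. Rearranging gives the claim.

(c) Both medians lie between $0$ and $a$, so the left side is at most $|a|$. This settles the case $|a|\le|d|$. Otherwise, assume by symmetry that $|c|\le|b|$. Since $a=a\wedge a$,
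$$|a-a\wedge b-a\wedge c|\le|a-b|+|c|\le|a+d-b-c|+|d|+2|c|,$$
which is the required bound. ∎
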